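# Beating the Classical Rate of Kernel Density Estimation on Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, no density lets a kernel density estimator with a nonnegative kernel converge in $L^1$ faster than the classical rate. We ask whether this remains true on the sets of sparse vectors and low-rank matrices studied by Kendrick, and we determine the best rate on each. The classical rate $n^{-2/(d+4)}$ cannot be beaten on sparse vectors, on rectangular matrices of fixed rank, or on real positive semi-definite matrices of fixed rank. On complex positive semi-definite $k\times k$ matrices of rank $r$, it can be beaten exactly when $2k/3\le r\le k-2$, with four exceptions. We end with the example of trace-normalized complex Wishart matrices, where the estimator is exactly unbiased until its window approaches matrices of lower rank.

## 1. Introduction

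Let $X_1,\dots,X_n$ be independent samples from a probability measure $P$ on a $d$-dimensional set $\Omega\subset\mathbb R^D$. Suppose $P$ has a density $p$ with respect to the Hausdorff measure $\mathcal H^d$. The *kernel density estimator* with kernel $K\ge0$ and bandwidth $h=h_n$ is
$$\hat p_n(x)=\frac1{nh^d}\sum_{i=1}^nK\left(\frac{|X_i-x|}{h}\right).$$
Kendrick [Ken25] studied this estimator on rectifiable sets, motivated by sparse vectors, low-rank matrices and positive semi-definite matrices. On these sets, for twice differentiable $p$ and $K$, the bias is $O(h^2)$ at almost every point. The root mean square error is then $O(n^{-2/(d+4)})$, which we call the *classical rate*.

Can the estimator ever do better on these sets? At a single point it can, for instance where $\Omega$ is flat and $p$ is locally constant. The question has content for the global error
$$R_n(p,h)=\mathbb E\int_\Omega|\hat p_n-p|\,d\mathcal H^d .$$
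When $\Omega=\mathbb R$, Devroye and Penrod [DP84] proved that no density beats the classical rate. The underlying reason is that a bias smaller than $h^2$ forces $p$ to be harmonic, and a probability density on Euclidean space cannot be harmonic. On a curved and singular set, this reasoning no longer applies.

We say that $\rho_n$ is the *best rate on $\Omega$* if the following two conditions hold.

* Some density $p$ and some bandwidths $h_n\to0$ give $R_n(p,h_n)=O(\rho_n)$.
* Every density $p$ and all bandwidths $h_n\to0$ give $\liminf_n R_n(p,h_n)/\rho_n>0$.

No regularity is imposed on $p$. The kernel is any bounded, nonincreasing kernel of compact support, normalized as in Section 2. Matrices carry the Frobenius norm.

**Theorem 1.1** (KDE on sparse, rectangular and real data). *The best rate is $n^{-2/(d+4)}$ on each of the following sets, where $d$ is the dimension of the set:*

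1. *the vectors in $\mathbb R^D$ with $d$ nonzero entries, $1\le d<D$;*
2. *the real or complex positive definite $k\times k$ matrices;*
3. *the real or complex $k\times k'$ matrices of rank $r$, $1\le r<\min(k,k')$;*
4. *the real positive semi-definite $k\times k$ matrices of rank $r$, $1\le r<k$.*

The remaining family behaves differently.

**Theorem 1.2** (KDE on complex positive semi-definite data). *Let $\Omega$ be the set of complex positive semi-definite $k\times k$ matrices of rank $r$, where $1\le r<k$. Put*
$$q=k-r,\qquad d=r^2+2rq,\qquad \tau=\tfrac12r(r+1)-rq-2 .$$
*If $q=1$ or $\tau\le0$, the best rate is $n^{-2/(d+4)}$. Otherwise it is $\min\{n^{-2/(d+4)},\rho_n\}$, where*
$$\rho_n=\begin{cases}n^{-1/(1+d/\tau+d/3)}&q=2,\\[2pt] \big(n/(\log n)^{d/5}\big)^{-1/(1+d/\tau+d/5)}&q=3,\\[2pt] n^{-1/(1+d/\tau+d/(q+2))}&q\ge4.\end{cases}$$
*In particular, the classical rate can be beaten if and only if*
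$$\tfrac23k\le r\le k-2\quad\text{and}\quad(k,r)\notin\{(6,4),(7,5),(9,6),(12,8)\}.$$

The smallest case is $(k,r)=(8,6)$, where $n^{-1/32}$ improves to $n^{-7/207}$. The gain can be large: when $r=3q$ and $q\to\infty$, the ratio of the two exponents is asymptotic to $q/2$.

The proof rests on an exact formula. For complex matrices, smoothing a unitarily invariant density reduces to smoothing a function of the eigenvalues in flat space. When that function is harmonic, the bias vanishes outside a thin layer around the matrices of lower rank. The best rate is decided by how little mass such a density can put in this layer and at infinity. The same formula gives fast rates for normalized Wishart matrices, with no restriction of the form $r\ge 2k/3$.

### Outline

Related work is discussed next. Section 2 collects general bounds on the error and the geometry of positive semi-definite matrices. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 treats the Wishart example.

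### Related Literature

The $L^1$ theory of kernel estimators in Euclidean space is developed in [DP84, DG85, HK92], and our separation of bias from random error follows it. For estimation on unknown manifolds, see [OG09, BH21, Div22, BP26]. There, rates faster than the classical one are obtained over smoothness classes by using signed kernels [BH21]. Density recovery on varieties by another method is studied in [BHV26]. Our question is different: the nonnegative kernel is fixed, and the lower bounds hold for every individual density. We know of no earlier answer to it on singular sets.

The second-order expansion of the bias is standard; see [KP89, CL06]. Some curved sets are known on which small balls have exactly Euclidean volume, so that a *constant* density has no bias. These include the two-sphere, complex Grassmannians [DLR08], and the cone of Kowalski and Preiss [KoP87], which is the set of singular Hermitian $2\times2$ matrices. They are the closest precedents for Lemma 4.2, which treats nonconstant densities in every size and rank.

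Our main tool is the integral formula of Harish-Chandra and Itzykson–Zuber [HC57, IZ80]. The correspondence between harmonic functions on a Weyl chamber and invariant harmonic functions on a Lie algebra also comes from [HC57]. The resulting Newton kernels are studied in [GLS22]. The minimality of determinantal varieties, used in Section 3, is known [BCH21].

## 2. Preliminaries

Every set $\Omega$ that we consider is a smooth semi-algebraic submanifold. Its closure differs from it by an $\mathcal H^d$-null set. Balls are open, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. Constants in $\lesssim$ and $\asymp$ may depend on $\Omega$, $K$ and $p$, but not on $n$ or $h$.

**Assumption.** The kernel $K:[0,\infty)\to[0,\infty)$ is nonincreasing, right-continuous and positive exactly on $[0,1)$, and $\int_{\mathbb R^d}K(|u|)\,du=1$.

Thus $K=\int\mathbf 1_{[0,t)}\,d\nu(t)$ for a finite measure $\nu$ on $(0,1]$ with $\int\omega_dt^d\,d\nu(t)=1$. Define the symmetric operator
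$$T_hg(x)=h^{-d}\int_\Omega K\left(\frac{|x-y|}h\right)g(y)\,d\mathcal H^d(y).$$
Then $\mathbb E\hat p_n(x)=T_hp(x)=h^{-d}\int P(B(x,th))\,d\nu(t)$. Put
$$b_p(h)=\|T_hp-p\|_{L^1(\Omega)},\qquad s_n=\mathbb E\|\hat p_n-T_hp\|_{L^1(\Omega)} .$$
Jensen's inequality gives $b_p\le R_n$, and hence $s_n\le2R_n$. Therefore
$$R_n(p,h)\asymp b_p(h)+s_n.\tag{1}$$

We use the following covering bound [YC04, Chapter 5]. If $E$ is semi-algebraic of dimension $e$, then $E\cap B(x,t)$ can be covered by $C_E\,\epsilon^{-e}$ balls of radius $\epsilon t$, for all $x$, $t>0$ and $0<\epsilon\le1$. Consequently $\mathcal H^d(\Omega\cap B(x,t))\lesssim t^d$ and $T_h1\lesssim1$. Moreover, if $\Sigma$ is semi-algebraic of dimension $d-c$, then
$$\mathcal H^d\{y\in\Omega\cap B(x,t):\operatorname{dist}(y,\Sigma)<\epsilon t\}\lesssim\epsilon^ct^d.\tag{2}$$

**Lemma 2.1.** *Let $v=v(x)=n\operatorname{Var}K(|X_1-x|/h)$. Then*
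$$\frac1{nh^d}\,\frac{v}{\sqrt{3v+K(0)^2}}\le\mathbb E|\hat p_n(x)-T_hp(x)|\le\min\left\{2T_hp(x),\sqrt{\frac{K(0)T_hp(x)}{nh^d}}\right\}.\tag{3}$$
*If $h=h_n\to0$, then $s_n\gtrsim(1+nh^d)^{-1/2}$ for large $n$. If $p$ also has bounded support, then $s_n\lesssim(nh^d)^{-1/2}$.*

*Proof.* The upper bounds in (3) follow from $\hat p_n\ge0$ and $K^2\le K(0)K$. The centered sum $S=nh^d(\hat p_n(x)-T_hp(x))$ has $\mathbb ES^2=v$ and $\mathbb ES^4\le3v^2+K(0)^2v$. Hölder's inequality $\mathbb E|S|\ge v^{3/2}(\mathbb ES^4)^{-1/2}$ gives the lower bound.

At a Lebesgue point of $p$, we have $v/(nh^d)\to p(x)\int_{\mathbb R^d}K(|u|)^2du$. Fatou's lemma now gives the lower bound on $s_n$. The upper bound on $s_n$ follows from (3) and the Cauchy–Schwarz inequality. ∎

Let $\mathrm{II}$ be the second fundamental form of $\Omega$, and let $H$ be its trace. Set
$$L=\Delta_\Omega+V,\qquad V=\tfrac12|\mathrm{II}|^2-\tfrac14|H|^2 .$$
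We call a density *exceptional* if $\liminf_{h\to0}b_p(h)/h^2=0$.

**Lemma 2.2.** *There is $c_K>0$ such that, for smooth $\psi$,*
$$T_h\psi=\psi+c_Kh^2L\psi+O(h^3)\tag{4}$$
*uniformly on compact subsets of $\Omega$. Moreover:*

1. *Every density in $C_c^\infty(\Omega)$ attains the classical rate.*
2. *If $p$ is not exceptional, then $\liminf_n n^{2/(d+4)}R_n(p,h_n)>0$ whenever $h_n\to0$.*
3. *If $p$ is exceptional, then it has a smooth version satisfying $Lp=0$. On each component of $\Omega$, this version is positive or identically zero.*

*Proof.* Write $\Omega$ near $x$ as a graph over $T_x\Omega$, with coordinate $z$. The area element is $1+\frac12|\mathrm{II}(z,\cdot)|^2+O(|z|^3)$. In the unit direction $\theta$, the ball $B(x,t)$ is given by
$$|z|<t-\tfrac18t^3|\mathrm{II}(\theta,\theta)|^2+O(t^4).$$
The spherical average of $|\mathrm{II}(\theta,\theta)|^2$ is $(2|\mathrm{II}|^2+|H|^2)/(d(d+2))$. Expanding $\psi$ gives
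$$\frac1{\omega_dt^d}\int_{\Omega\cap B(x,t)}\psi\,d\mathcal H^d=\psi(x)+\frac{t^2}{2(d+2)}L\psi(x)+O(t^3).$$
Integration against $\nu$ proves (4). Parts 1 and 2 follow from (1), (4) and Lemma 2.1.

For part 3, take $\psi\in C_c^\infty(\Omega)$. By symmetry, $|\int p\,(T_h\psi-\psi)|\le\|\psi\|_\infty b_p(h)$. Hence $\int p\,L\psi=0$. Elliptic regularity and the strong maximum principle finish the proof. ∎

Now let $\Omega$ be the connected manifold of positive semi-definite $k\times k$ matrices of rank $r<k$ over $\mathbb F=\mathbb R$ or $\mathbb C$. Put $\beta=\dim_{\mathbb R}\mathbb F$ and $q=k-r$. Let $\lambda(X)\in\mathbb R^r$ list the positive eigenvalues of $X$ in decreasing order. This map is $1$-Lipschitz by the Hoffman–Wielandt inequality. Define
$$W=\{y_1>\dots>y_r>0\},\qquad\delta(y)=\prod_{i<j}(y_i-y_j),\qquad J(y)=\delta(y)\prod_iy_i^q .$$

We identify functions that are invariant under conjugation with functions of $y=\lambda(X)$. By the usual eigenvalue change of variables, $\lambda$ sends $\mathcal H^d|_\Omega$ to a constant multiple of $J^\beta dy$ on $W$. Conjugation orbits meet the diagonal matrices orthogonally. Hence an invariant function $u$ satisfies $|\nabla_\Omega u|=|\nabla_yu|$ and $\Delta_\Omega u=J^{-\beta}\operatorname{div}(J^\beta\nabla_y u)$ on $W$.

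**Lemma 2.3.** *In the real case,*
$$V=\tfrac{q(q+1)}4\sum_iy_i^{-2}-\tfrac q4\Big(\sum_iy_i^{-1}\Big)^2.$$
*In the complex case, $L(f/J)=(\Delta f)/J$ for smooth $f$ on $W$.*

*Proof.* Let $A=\operatorname{diag}(y)$. Near $\operatorname{diag}(A,0)$, the set $\Omega$ consists of the matrices
$$\begin{pmatrix}A'&B^*\\B&BA'^{-1}B^*\end{pmatrix}.$$
Thus $\mathrm{II}$ involves only the $B$-directions, and $\mathrm{II}(B,B')=BA^{-1}B'^*+B'A^{-1}B^*$. An orthonormal basis of these directions is $B=ue_i^*/\sqrt2$, where $u$ runs through the standard real basis of $\mathbb F^q$.

Summing over this basis gives $H=\beta(\sum y_i^{-1})I_q$. It also gives $|\mathrm{II}|^2=\frac12q(q+1)\sum y_i^{-2}$ over $\mathbb R$, and $|\mathrm{II}|^2=2q^2\sum y_i^{-2}$ over $\mathbb C$. This proves the real formula. Over $\mathbb C$, since $\delta$ is harmonic,
$$V=q(q-1)\sum_iy_i^{-2}-2q\sum_{i<j}(y_iy_j)^{-1}=\frac{\Delta J}J .$$
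Finally, $J^{-2}\operatorname{div}(J^2\nabla(f/J))=(\Delta f)/J-f\,\Delta J/J^2$. ∎

## 3. Proof of Theorem 1.1

By Lemma 2.2, it suffices to show that none of the four families carries an exceptional density. For the first three, we use
$$b_p(h)\ge\left|\int_\Omega(T_hp-p)\,d\mathcal H^d\right|=\left|\int(T_h1-1)\,dP\right|.\tag{5}$$

**Lemma 3.1.** *There is no exceptional density on sparse vectors or on positive definite matrices.*

*Proof.* Let $\Sigma=\overline\Omega\setminus\Omega$. On sparse vectors, $T_h1\ge1$. Within distance $h/2$ of $\Sigma$ a second coordinate plane contributes, so $T_h1\ge1+c$ there for a constant $c>0$. On positive definite matrices, $T_h1\le1$, and convexity gives $T_h1\le1-c$ within distance $h/2$ of $\Sigma$. In both cases (5) yields
$$b_p(h)\ge c\,P\{\operatorname{dist}(\cdot,\Sigma)<h/2\}.$$

These sets are flat, so an exceptional $p$ is positive and harmonic on some component. Near a smooth piece of the boundary of that component, Harnack's inequality in interior tangent balls gives $p\gtrsim\operatorname{dist}(\cdot,\Sigma)$. Hence $b_p(h)\gtrsim h^2$, a contradiction. ∎

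**Lemma 3.2.** *There is no exceptional density on rectangular matrices of rank $r$.*

*Proof.* By the singular value decomposition, it is enough to compute the curvature at $X=\operatorname{diag}(A,0)$. Left multiplication by $\operatorname{diag}(I_r,-I_{k-r})$ is an isometry that preserves $\Omega$, fixes $X$, and acts as $-1$ on the normal space. Hence $H=0$. Near $X$, the lower right block is the function $CA'^{-1}B$ of the other three blocks, so $\mathrm{II}\ne0$. Thus $V>0$ everywhere.

The matrices of lower rank have codimension at least $3$ in $\overline\Omega$. By (2), a cutoff at distance $\epsilon$ from them changes the first variation along a compactly supported smooth vector field by $O(\epsilon^2)$. Therefore $\Omega$ is a stationary varifold. The monotonicity formula [Sim83, §17] gives $\mathcal H^d(\Omega\cap B(x,t))\ge\omega_dt^d$ for all $x\in\Omega$ and $t>0$, so $T_h1\ge1$. By (4), (5) and Fatou's lemma,
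$$\liminf_{h\to0}h^{-2}b_p(h)\ge c_K\int V\,dP>0.\qquad∎$$

**Lemma 3.3.** *There is no exceptional density on real positive semi-definite matrices of rank $r<k$.*

*Proof.* An exceptional $p$ is a positive solution of $Lp=0$. Thus, for every $\psi\in C_c^\infty(\Omega)$,
$$\int_\Omega\big(|\nabla\psi|^2-V\psi^2\big)=\int_\Omega p^2|\nabla(\psi/p)|^2\ge0 .$$
Choose nonzero functions $\chi\in C_c^\infty(\{y_1>\dots>y_{r-1}>0\})$ and $\eta\in C_c^\infty((-2,-1))$, omitting $\chi$ if $r=1$. For large $T$, put
$$\psi(y)=\chi(y_1,\dots,y_{r-1})\,y_r^{(1-q)/2}\,\eta(T^{-1}\log y_r).$$
As $y_r\to0$ on the support of $\chi$, Lemma 2.3 gives $V\sim q^2/(4y_r^2)$, and $J/y_r^q$ has a positive limit. Hence, for some $c>0$,
$$\lim_{T\to\infty}\frac1T\int_\Omega\big(|\nabla\psi|^2-V\psi^2\big)=c\,\frac{(q-1)^2-q^2}4<0 .$$
This is a contradiction. ∎

*Proof of Theorem 1.1.* Combine Lemmas 3.1–3.3 with parts 1 and 2 of Lemma 2.2. ∎

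## 4. Proof of Theorem 1.2

Throughout this section $\mathbb F=\mathbb C$. Put
$$N=\deg J=\tfrac12r(r-1)+rq,\qquad\Phi(u)=\max(u,0)^N,$$
so that $d=2N+r$. We first compute the proportion of a conjugation orbit that lies in a ball.

**Lemma 4.1.** *Let $X,Y\in\Omega$ have eigenvalues $x,y\in W$. Let $G_t(x,y)$ be the probability that $|X-UYU^*|<t$, where $U$ is a Haar unitary matrix. There is a constant $c=c(k,r)>0$ with the following properties.*

*(a) If $t\le x_r$, then*
$$J(x)J(y)G_t(x,y)=c\sum_{\sigma\in S_r}\operatorname{sgn}(\sigma)\,\Phi(t^2-|x-\sigma y|^2).$$

*(b) If $x_i-x_{i+1}\ge2t$ for all $i<r$, then $J(x)J(y)G_t(x,y)=c\,\kappa_t(x,y)$, where*
$$\kappa_t(x,y)=\Phi(t^2-|x-y|^2)-\sum_{l=0}^{q-1}\frac{(2x_ry_r)^l}{l!}\,\Phi^{(l)}(t^2-|x-y|^2-2x_ry_r).$$

*Proof.* Let $A,B$ be Hermitian $k\times k$ matrices with simple spectra $a,b$. The Harish-Chandra–Itzykson–Zuber formula states that
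$$\int e^{\operatorname{tr}(AUBU^*)}dU=\Big(\prod_{j=1}^{k-1}j!\Big)\frac{\det[e^{a_ib_j}]}{\prod_{i<j}(a_i-a_j)(b_i-b_j)}.$$
Let the last $q$ entries of $a$ and $b$ tend to zero. After cancelling the vanishing factors of the denominator, the last $q$ columns and rows become $a_i^l/l!$ and $b_j^l/l!$, for $0\le l<q$. Their common block becomes $\operatorname{diag}(1/l!)$. Taking the Schur complement gives, for $s>0$,
$$\int e^{-s|X-UYU^*|^2}dU=\frac{c\,N!\,e^{-s(|x|^2+|y|^2)}}{s^NJ(x)J(y)}\det\Big[e^{2sx_iy_j}-\sum_{l<q}\frac{(2sx_iy_j)^l}{l!}\Big]_{i,j\le r}.$$

The left side, divided by $s$, is the Laplace transform of $u\mapsto G_{\sqrt u}(x,y)$. Expanding the determinant shows that this transform equals
$$\frac{c\,N!}{s^{N+1}J(x)J(y)}\sum_{\sigma\in S_r}\ \sum_{I\subset\{1,\dots,r\}}\operatorname{sgn}(\sigma)(-1)^{|I|}e^{-sa_{\sigma,I}}\prod_{i\in I}\sum_{l<q}\frac{(2sx_iy_{\sigma(i)})^l}{l!},$$
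where $(\sigma y)_i=y_{\sigma(i)}$ and
$$a_{\sigma,I}=|x-\sigma y|^2+2\sum_{i\in I}x_iy_{\sigma(i)}.$$
Each product is a polynomial in $s$ of degree at most $r(q-1)<N$. Also, $N!\,s^{l-N-1}e^{-sa}$ is the Laplace transform of $\Phi^{(l)}(u-a)$. We may therefore invert term by term, and only terms with $a_{\sigma,I}<t^2$ contribute to $G_t$.

Now $a_{\sigma,I}\ge|x-\sigma y|^2$, and $a_{\sigma,I}\ge x_i^2$ for each $i\in I$. In case (a), only $I=\emptyset$ contributes. In case (b), we have $x_i\ge2t$ for $i<r$, and every point of $B(x,t)$ has decreasing coordinates. So only $\sigma=\mathrm{id}$ with $I=\emptyset$ or $I=\{r\}$ contributes. ∎

We call a density *harmonic* if it is invariant and equals $f/J$, where $f$ is antisymmetric and harmonic on $(0,\infty)^r$ and positive on $W$. Under such a density, the eigenvalues have a law proportional to $fJ\,dy$.

**Lemma 4.2.** *If $p$ is harmonic, then $T_hp(X)=p(X)$ whenever $h\le\lambda_r(X)$. Consequently*
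$$b_p(h)\lesssim P\{\lambda_r<2h\}.\tag{6}$$
*If $p$ is any exceptional density, then its average $\bar p$ under unitary conjugation is harmonic, and $b_p\ge b_{\bar p}$.*

*Proof.* Let $x=\lambda(X)\in W$ and $t\le x_r$. Lemma 4.1(a) and the antisymmetry of $f$ give
$$P(B(X,t))=\frac\gamma{J(x)}\int_{B(x,t)}\Phi(t^2-|x-y|^2)f(y)\,dy$$
for a constant $\gamma=\gamma(k,r)$. By the mean value property, this is a constant times $t^dp(X)$. Letting $t\to0$ identifies the constant:
$$\gamma\int_{\mathbb R^r}\Phi(1-|y|^2)\,dy=\omega_d.\tag{7}$$
Thus $P(B(X,t))=\omega_dt^dp(X)$. Approximation extends this identity to matrices with repeated positive eigenvalues. Integrating against $\nu$ gives $T_hp(X)=p(X)$.

It follows that $b_p(h)\le\int_{\{\lambda_r<h\}}(p+T_hp)$. This gives (6), since $T_h$ is symmetric, $T_h1\lesssim1$, and $\lambda_r$ is $1$-Lipschitz.

If $p$ is exceptional, then $\bar p$ is smooth and positive, and $L\bar p=0$. The function $f(y)=J(y)\bar p(\operatorname{diag}(y,0))$ is smooth and antisymmetric on $(0,\infty)^r$. It is harmonic by Lemma 2.3. Finally, $T_h$ commutes with conjugation, so $b_{\bar p}\le b_p$ by convexity. ∎

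We next prove a partial converse to (6).

**Lemma 4.3.** *Suppose $r\ge2$. There is $A\ge1$ such that every harmonic density satisfies $b_p(h)\gtrsim P\{\lambda\in S_h\}$, where*
$$S_h=\{y\in W:\ y_r<2h,\ \ y_i-y_{i+1}\ge Ah\text{ for all }i<r\}.$$

*Proof.* Let $\mathbb H=\{y\in\mathbb R^r:y_r>0\}$ and $B_M^+=\mathbb H\cap B(0,M)$. Define
$$\mathcal Tg(x)=\gamma\int\!\!\int_{\mathbb H}\kappa_t(x,y)g(y)\,dy\,d\nu(t).$$
The function $\kappa_t$ is a Taylor remainder of $\Phi$ of order $q\le N$. Hence
$$0\le\kappa_t(x,y)\le Cx_r^qy_r^q\,\mathbf 1_{\{|x-y|<1\}}\qquad(x,y\in\mathbb H,\ t\le1).\tag{8}$$

We also use the following fact. If $E\subset\mathbb H$ is bounded and $M$ is large enough, then every positive harmonic function $g$ on $B_M^+$ satisfies
$$\int_Eg\le C_E\,g(e_r).\tag{9}$$
To see this, represent $g$ as a Poisson integral in a fixed bounded smooth subdomain of $\mathbb H$ containing $E\cup\{e_r\}$. The Poisson kernel with pole $\xi$ is bounded below at $e_r$ and is at most $C|y-\xi|^{1-r}$ at $y$.

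We claim that, for some $M$ and $c>0$, every positive harmonic function $g$ on $B_{M+2}^+$ satisfies
$$\int_{B_M^+}|g-\mathcal Tg|\,y_r^q\,dy\ge c\,g(e_r).\tag{10}$$
Suppose not. Then there are positive harmonic functions $g_j$ on $B_{j+2}^+$ with $g_j(e_r)=1$, for which the integral over $B_j^+$ tends to zero. By Harnack's inequality, a subsequence converges locally uniformly to a positive harmonic function $g$ on $\mathbb H$.

By (8) and (9), the strip $\{y_r<\epsilon\}$ contributes $O(\epsilon^q)$ to $\mathcal Tg_j(x)$, uniformly in large $j$. Hence $\mathcal Tg_j\to\mathcal Tg$ pointwise, and Fatou's lemma gives $g=\mathcal Tg$ almost everywhere. By (8) and (9) again, $g(x)\lesssim x_r^q$ on bounded sets. A positive harmonic function on $\mathbb H$ that vanishes continuously on the boundary is a multiple of $x_r$. Thus $g=x_r$, which is impossible if $q\ge2$.

If $q=1$, the second term of $\kappa_t$ is even in $y_r$. So (7) gives
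$$\gamma\int\!\!\int_{\mathbb R^r}\kappa_t(x,y)\,y_r\,dy\,d\nu(t)=x_r.$$
On $\{y_r<0\}$ the integrand is nonnegative, and its integral there is positive when $x_r$ is small. Thus $\mathcal Tg<g$ near the boundary, again a contradiction. This proves (10).

Put $E=(-1,1)^{r-1}\times(0,2)$, and enlarge $M$ so that (9) applies to $E$. Let $\zeta\in h\mathbb Z^{r-1}\times\{0\}$ satisfy $\zeta_i-\zeta_{i+1}\ge4(M+2)h$ for all $i<r$. Then $g(y)=f(\zeta+hy)$ is positive and harmonic on $B_{M+2}^+$, and $J(\zeta+hy)\asymp J(\zeta+he_r)\,y_r^q$ there. Lemma 4.1(b) and scaling show that $(J\,T_hp)(\zeta+hy)=\mathcal Tg(y)$ on $B_M^+$. Therefore (10) and (9) yield
$$\int_{\{\lambda\in\zeta+hB_M^+\}}|p-T_hp|\,d\mathcal H^d\gtrsim h^rJ(\zeta+he_r)\,g(e_r)\gtrsim P\{\lambda\in\zeta+hE\}.$$
The sets $\zeta+hB_M^+$ have bounded overlap, and the sets $\zeta+hE$ cover $S_h$ when $A=4(M+2)+1$. Summing over $\zeta$ completes the proof. ∎

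To describe all harmonic densities, we pass to a second space of matrices. Let $\mathfrak g$ be the real skew-symmetric matrices of size $2r+1$, with norm $|Z|^2=\frac12\operatorname{tr}Z^\top Z$. Its dimension is $\ell=2r^2+r$. For $y\in\mathbb R^r$, let $Z_y\in\mathfrak g$ be the standard block diagonal matrix with eigenvalues $0,\pm iy_1,\dots,\pm iy_r$. Each $Z\in\mathfrak g$ is orthogonally conjugate to a unique $Z_y$ with $y\in\overline W$, and the map $Z\mapsto y$ is $1$-Lipschitz. Put
$$Q(y)=\prod_iy_i\prod_{i<j}(y_i^2-y_j^2).$$
We use three classical facts about $\mathfrak g$ (see [HC57, Hel84]).

* The map $Z\mapsto y$ sends Lebesgue measure to a multiple of $Q^2dy$.
* The Laplacian of an invariant function $F$ is $Q^{-1}\Delta(QF)$ on $W$.
* The matrices with $y\in\partial W$ form an algebraic set of codimension $3$. In particular, this set is polar.

The number $\tau$ enters through the identities
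$$\deg(JQ)+2-\ell=-\tau-r,\qquad\deg(Q/J)+2-\ell=-\tau-d.\tag{11}$$
Finally, define
$$\varphi_1(h)=h^2,\qquad\varphi_2(h)=h^3,\qquad\varphi_3(h)=h^5\log(1/h),\qquad\varphi_q(h)=h^{q+2}\quad(q\ge4).$$

**Lemma 4.4.** *Suppose $p=f/J$ is a harmonic density. Then $\tau>0$,*
$$f(y)\gtrsim Q(y)(1+|y|)^{2-\ell}\quad\text{on }W,\tag{12}$$
*and $b_p(h)\gtrsim\varphi_q(h)$ for all small $h$.*

*Proof.* Regard $F=f/Q$ as an invariant function on $\mathfrak g$. Since $f$ is analytic and antisymmetric, $F$ is continuous on $\{y_r>0\}$. It is harmonic there off a polar set, and hence on all of $\{y_r>0\}$.

A nonnegative harmonic function on the complement of a closed polar set extends superharmonically across that set. The Riesz decomposition theorem therefore gives
$$F(Y)=c_0+\int|Y-Z|^{2-\ell}\,d\mu(Z),$$
where $c_0\ge0$ and $\mu$ is an invariant positive measure on $\{y_r=0\}$. For these facts, see [AG01, Chapters 4 and 5].

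The eigenvalue law is proportional to $FJQ\,dy$, so $F$ cannot be constant. Thus $\mu$ gives positive mass to a bounded invariant set $\mathcal Z\subset\{y_r=0\}$. This proves (12). By (11), integrability of $FJQ$ forces $\tau>0$. In particular $r\ge2$, and Lemma 4.3 applies.

If $q\ge4$, integrate (12) against $J$ near a compact piece of the open face $\{y_r=0\}$ of $W$. This gives $P\{\lambda\in S_h\}\gtrsim h^{q+2}$, as required.

For $q\le3$ we need a lower bound on the averaged kernel
$$\Gamma(y,z)=\int|Z_y-OZ_zO^\top|^{2-\ell}\,dO,$$
where $O$ is a Haar orthogonal matrix. Let $y,z\in\overline W$ and $\varrho>|y-z|$. Let $\theta$ be the probability that $|OZ_zO^\top-Z_z|<2\varrho$. Then $\Gamma(y,z)\ge(3\varrho)^{2-\ell}\theta$.

For $u\in W$, the orbit of $Z_u$ meets $B(Z_z,\varrho)$ only if $|u-z|<\varrho$. In that case, the triangle inequality shows that the ball contains at most a proportion $\theta$ of the orbit. Computing the volume of the ball orbit by orbit gives $\varrho^\ell\lesssim\theta\varrho^r\sup_{B(z,\varrho)}Q^2$. Hence
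$$\Gamma(y,z)\gtrsim\frac{\varrho^{2-r}}{\sup_{B(z,\varrho)}Q^2}.\tag{13}$$

Fix $z\in\overline W$ with $Z_z\in\mathcal Z$, so that $z_r=0$. For $\varrho=2^jh\le1$ with $j\ge0$, define
$$E_\varrho=\big\{y:\ h<y_r<2h,\ \ 0<y_i-z_i-(A+2)(r-i)\varrho<\varrho\ \text{ for all }i<r\big\}.$$
These sets are disjoint and have volume $h\varrho^{r-1}$. On $E_\varrho$ we have $|y-z|\lesssim\varrho$ and $y_i-y_{i+1}\ge z_i-z_{i+1}+A\varrho$. Thus $E_\varrho\subset S_h$, and each linear factor $\alpha$ of $Q$ other than $y_r$ satisfies $\alpha(y)\ge\alpha(z)+\varrho$. Applying (13) with a constant multiple of $\varrho$ gives
$$\Gamma(y,z)Q(y)^2\gtrsim\varrho^{2-r}(h/\varrho)^2\quad\text{on }E_\varrho.$$
Consequently
$$\int_{E_\varrho}\Gamma(y,z)J(y)Q(y)\,dy\gtrsim\frac{h^3}\varrho\,\inf_{E_\varrho}\frac JQ .$$

On $W$ we have
$$\frac JQ=\frac{\prod_iy_i^{q-1}}{\prod_{i<j}(y_i+y_j)}\asymp\prod_iy_i^{\,q-1-(r-i)}.$$
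The sets $E_\varrho$ are uniformly bounded, so factors with nonpositive exponent are bounded below. The infimum is therefore at least a constant times $1$, $h$ and $h^2\varrho$ for $q=1$, $2$ and $3$, respectively.

For $q=1,2$, take $\varrho=h$. For $q=3$, sum over all the dyadic values of $\varrho$. In each case $\int_{S_h}\Gamma(y,z)JQ\,dy\gtrsim\varphi_q(h)$, uniformly in $z$. Integrating against $\mu|_{\mathcal Z}$ gives $P\{\lambda\in S_h\}\gtrsim\varphi_q(h)$. ∎

For $q\ge2$, a single density attains both lower bounds of Lemma 4.4.

**Lemma 4.5.** *If $q\ge2$ and $\tau>0$, there is a harmonic density with $b_p(h)\lesssim\varphi_q(h)$ and $P\{|X|>R\}\lesssim R^{-\tau}$.*

*Proof.* Take $z=(r-2,r-3,\dots,1,0,0)$ and $f(y)=Q(y)\Gamma(y,z)$. The function $\Gamma(\cdot,z)$ is the Newtonian potential of the orbit of $Z_z$, which lies in $\{y_r=0\}$. So $f$ is harmonic and antisymmetric on $(0,\infty)^r$, and positive on $W$.

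The centralizer of $Z_z$ is $\mathfrak{so}(2)^{r-2}\oplus\mathfrak{so}(5)$. The orbit is therefore a compact smooth submanifold of codimension $r+8$. For $y\in W$, it follows that
$$\Gamma(y,z)\lesssim\begin{cases}|y-z|^{-r-6}&|y-z|<1,\\(1+|y|)^{2-\ell}&|y-z|\ge1.\end{cases}$$

In the second region, (11) gives $fJ\lesssim y_r^{q+1}(1+|y|)^{-\tau-r-q-1}$. This bound is integrable on $W$. Its integral over $\{|y|>R\}$ is $O(R^{-\tau})$, and its integral over $\{y_r<t\}$ is $O(t^{q+2})$.

In the first region, $JQ\lesssim y_r^{q+1}y_{r-1}^{q+4}$. Integrating $|y-z|^{-r-6}$ over the first $r-2$ coordinates gives $O(y_{r-1}^{-8})$. So the integral of $fJ$ over the part of this region with $y_r<t$ is at most a constant times
$$\int_0^1v^{q-4}\min(v,t)^{q+2}\,dv .$$
This is finite at $t=1$ and is $O(\varphi_q(t))$ as $t\to0$. Normalize $f/J$ to be a probability density and apply (6). ∎

*Proof of Theorem 1.2.* By Lemma 2.2, the classical rate is attained, and only exceptional densities can improve on it. Lemmas 4.2 and 4.4 show that an exceptional density can exist only if $\tau>0$, and that it satisfies $b_p\gtrsim\varphi_q$. Since $\varphi_1(h)=h^2$, none exists if $q=1$. This proves the first assertion.

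From now on, let $q\ge2$ and $\tau>0$. Write $\varepsilon=(nh^d)^{-1}$.

*Upper bound.* Take $p$ from Lemma 4.5, and suppose $h,\varepsilon\le1$. Divide $\Omega$ into $\{|x|<2\}$, indexed by $j=0$, and the shells $\{2^j\le|x|<2^{j+1}\}$ for $j\ge1$. The $j$th piece has measure $O(2^{jd})$, and the integral of $T_hp$ over it is $O(2^{-j\tau})$. Since $0<\tau<d$, inequality (3) and Cauchy–Schwarz give
$$s_n\lesssim\sum_{j\ge0}\min\left\{2^{-j\tau},\sqrt{\varepsilon\,2^{j(d-\tau)}}\right\}\lesssim\varepsilon^{\tau/(\tau+d)}.$$
Hence $R_n\lesssim\varphi_q(h)+(nh^d)^{-\tau/(\tau+d)}$. Balancing the two terms gives $\rho_n$.

*Lower bound.* Let $p$ be any exceptional density, not necessarily invariant, and let $h=h_n\to0$. When $\varepsilon>1$, Lemma 2.1 gives $R_n\gtrsim1$. So assume $\varepsilon\le1$, and set $R=\varepsilon^{-1/(\tau+d)}$.

Fix a closed ball in $W$. Let $\mathcal C$ be its preimage under $\lambda$, and let $\mathcal C'$ be the preimage of the concentric ball of half the radius. Since $\Omega$ is a cone, $x\mapsto p(Rx)$ is a positive solution of $Lu=0$. Harnack's inequality on the compact set $\mathcal C$, together with (11) and (12) applied to $\bar p$, gives
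$$p\gtrsim\bar p\gtrsim R^{-\tau-d}=\varepsilon\quad\text{on }R\,\mathcal C,$$
with constants independent of $R$.

Because $P$ has no atoms, $\sup_xP(B(x,h))\le\frac12$ for small $h$. For $x\in R\,\mathcal C'$, it follows that
$$v(x)\ge\frac n2\,\mathbb E\,K(|X_1-x|/h)^2\gtrsim nh^d\varepsilon=1 .$$
By (3), $s_n\gtrsim\varepsilon R^d=\varepsilon^{\tau/(\tau+d)}$. Thus
$$R_n\gtrsim\varphi_q(h)+(nh^d)^{-\tau/(\tau+d)}\gtrsim\rho_n .$$

*Comparison of the rates.* Put $m=3$ if $q=2$, and $m=q+2$ if $q\ge3$. Then $\rho_n=o(n^{-2/(d+4)})$ exactly when
$$\frac1\tau+\frac1m<\frac12+\frac1d.\tag{14}$$
The condition $\tau=\frac12r(r+1-2q)-2>0$ requires $r\ge2q$, that is, $r\ge2k/3$. In this range $\tau$ increases with $r$.

* For $q=2$, the values $r=4,5$ give $\tau=0,3$, and $r\ge6$ gives $\tau\ge7$.
* For $q=3$, the value $r=6$ gives $\tau=1$, and $r\ge7$ gives $\tau\ge5$.
* For $q=4$, the value $r=8$ gives $\tau=2$, and $r\ge9$ gives $\tau\ge7$.
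* For $q\ge5$, we have $\tau\ge q-2\ge3$ and $m\ge7$.

In the four cases $(q,r)=(2,4),(2,5),(3,6),(4,8)$, either $\tau=0$ or (14) fails. In all the others, $1/\tau+1/m\le10/21<1/2$. ∎

## 5. Example: Density Estimation on Normalized Wishart Matrices

The restriction $r\ge2k/3$ comes from integrability at infinity. Fixing the trace removes it, and a standard distribution then beats the classical rate.

Let $2\le r<k$ and $q=k-r$. Let $G$ be a $k\times r$ matrix of independent standard complex Gaussians, and let $P$ be the law of
$$X=\frac{GG^*}{\operatorname{tr}GG^*}.$$
This is the usual model of a random quantum state of rank $r$. It lives on the set $\Omega$ of complex positive semi-definite matrices of rank $r$ and trace one, which has dimension $d=r^2+2rq-1$. The positive eigenvalues have density proportional to $\delta(y)^2\prod_iy_i^q=\delta J$ on $W\cap\{\sum y_i=1\}$; see [ZS01]. Hausdorff measure corresponds to $J^2$ on the same set, so $p(X)$ is proportional to $\prod_i\lambda_i(X)^{-q}$.

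**Proposition 5.1.** *For every $X\in\Omega$ and every $h\le\lambda_r(X)$,*
$$\mathbb E\hat p_n(X)=p(X),\qquad\mathbb E\big(\hat p_n(X)-p(X)\big)^2\le\frac{K(0)p(X)}{nh^d}.$$
*Moreover, $b_p(h)\asymp h^{q+1}$ as $h\to0$. The smallest order of $R_n(p,h_n)$ over bandwidths $h_n\to0$ is*
$$n^{-(q+1)/(d+2q+2)}.$$

*Proof.* The polynomial $\delta$ is harmonic and is unchanged by translation along $(1,\dots,1)$. It is therefore harmonic on the hyperplane $\Pi=\{\sum y_i=1\}$. For $x=\lambda(X)\in W$ and $t\le x_r$, Lemma 4.1(a) gives
$$P(B(X,t))=\frac c{J(x)}\int_\Pi\Phi(t^2-|x-y|^2)\,\delta(y)\,dy=c'\,t^d\,\frac{\delta(x)}{J(x)}.$$
As in Lemma 4.2, this implies unbiasedness and the bound (6). The mean square bound follows from $K^2\le K(0)K$. The eigenvalue density gives $P\{\lambda_r<t\}\asymp t^{q+1}$ for small $t$, so $b_p(h)\lesssim h^{q+1}$.

For the reverse inequality, let $\Sigma$ be the set of positive semi-definite matrices of trace one and rank less than $r$. It has dimension $d-2q-1$. Moving the smallest positive eigenvalue onto the largest shows that $\operatorname{dist}(X,\Sigma)\le\sqrt2\,\lambda_r(X)$. For $0<\epsilon\le\frac12$, estimate (2) and the symmetry of $T_h$ give
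$$b_p(h)\ge\int_{\{\lambda_r<\epsilon h\}}(p-T_hp)\,d\mathcal H^d\ge P\{\lambda_r<\epsilon h\}-C\epsilon^{2q+1}P\{\lambda_r<2h\}.$$
Since $2q+1>q+1$, a small fixed $\epsilon$ yields $b_p(h)\gtrsim h^{q+1}$. The last assertion follows from (1) and Lemma 2.1, with optimal bandwidth $h_n\asymp n^{-1/(d+2q+2)}$. ∎

The classical rate is thus beaten whenever $2\le r\le k-2$. For $4\times4$ matrices of rank two, the rate is $n^{-3/17}$ in place of $n^{-2/15}$. If $r$ is fixed and $k\to\infty$, the classical exponent $2/(d+4)$ tends to zero, while the exponent in Proposition 5.1 tends to $1/(2r+2)$.
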